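# Sequential perturbations identify acyclic linear effects models with an optimal $(\tfrac12+o(1))\,n^2/\log_2 n$ experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** A linear effects model (LEM) explains a perturbation phenotype by a pathway graph and additive contributions of its $n$ genes. The known identifiability theorems use all single and double perturbations when the contributions are positive, and add all triple perturbations when they may have either sign. They do not say how many experiments are needed when earlier outcomes guide the choice of later targets.

**Results:** We determine this number asymptotically, including its leading constant, for experiments that may target any set of genes. Every acyclic LEM with non-zero real contributions is identified from the mean effects of $(\frac12+o(1))n^2/\log_2 n$ sequentially chosen experiments. No strategy has a smaller worst-case constant, even if all contributions are known to equal one. The same count suffices for pathways with unknown cycles if the contributions are positive. For acyclic models it also suffices, replicates included, to recover the graph with high probability under Gaussian noise that is at most polylogarithmic relative to a known lower bound on the absolute contributions. The optimal strategies are not computationally efficient. With exact means, a polynomial-time strategy comes within a factor $4+o(1)$ of the optimum.

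**Supplementary information:** Complete proofs follow the references.

## 1 Introduction

When a component of a signaling pathway is disabled, the components below it lose their input. The measured phenotype therefore mixes the effect of the targeted gene with the effects of its descendants. Perturbing several genes at once helps to separate these effects, but the possible combinations far outnumber the experiments that can be performed. This work concerns the smallest number of experiments from which a pathway can be recovered.

Szczurek and Beerenwinkel (2016) formalized this setting as the linear effects model (LEM). Their main theorem states that a LEM with positive contributions is identifiable from the $n(n+1)/2$ perturbations of single genes and pairs. Tiuryn and Szczurek (2019) admitted contributions of both signs and proved identifiability from singles, pairs and triples, about $n^3/6$ experiments. Two problems arise in reducing these numbers. First, an experiment must report on many edges at once, although each target masks everything below it. Second, contributions of opposite signs can cancel, so a large perturbed subnetwork may show no effect.

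Sequential strategies have been studied for more general set functions. The mean effect in a positive LEM is a coverage function, which the algorithm of Chakrabarty and Huang (2012) recovers from $O(n^2)$ evaluations. Sparse Möbius transforms (Wendler *et al.*, 2021; Erginbas *et al.*, 2026) admit signed coefficients under assumptions that exclude cancellation. The method of Erginbas *et al.* is economical when every gene has few ancestors, but for general LEMs all these guarantees remain quadratic. Learning a partial order by pairwise comparisons also takes quadratically many queries (Heitzig, 2002).

Here, we show that the optimal number of sequential experiments with unrestricted target sets is $(\frac12+o(1))n^2/\log_2 n$. The result covers all acyclic LEMs with non-zero contributions, however they cancel. It saves a factor of about $\log_2 n$ over the design of Szczurek and Beerenwinkel, and about $\frac13 n\log_2 n$ over that of Tiuryn and Szczurek. We first prove it for exactly observed means, and then treat moderate noise and, for positive contributions, cycles.

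The proofs draw on several earlier ideas. Logarithmic savings from additive measurements are classical in coin weighing (Erdős and Rényi, 1963; Lindström, 1965; Cantor and Mills, 1966), and anti-concentration was used for weighted graph reconstruction by Choi and Kim (2008). Charging each insertion to the partial orders it excludes follows Fredman (1976) and Daskalakis *et al.* (2011). Our lower bound adapts the multiplicative weights predictor of Hardt and Rothblum (2010).

## 2 Linear effects models with sequential perturbations

Let $G=\{1,\dots,n\}$ be the genes, and let $\mathcal G$ be a transitively closed directed graph on $G$. An edge leads from a *parent* to a *child*. An *experiment* is any set $e\subseteq G$. It perturbs the set $D(e)$ consisting of the genes of $e$ and all their children. With contributions $\beta_g$, the observed effect is

$$Y_e=F(e)+\epsilon_e,\qquad F(e)=\sum_{g\in D(e)}\beta_g, \tag{1}$$

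where the errors of different measurements are independent $N(0,\sigma^2)$ variables.

A *signed LEM* has an acyclic graph and arbitrary real contributions $\beta_g\ne0$. Identifiability concerns the means, so in this section an experiment returns $F(e)$ exactly. A *strategy* chooses each experiment from the earlier outcomes. It *identifies* a model if it outputs both $\mathcal G$ and $\beta$.

A set $I$ is *closed* if $D(I)=I$. In a *chain* every two genes are joined by an edge, and in an *antichain* no two are. We write $\log$ for $\log_2$, assume that $n$ is sufficiently large, and fix

$$t=\lfloor\sqrt{\log n}\rfloor,\quad k=2^t,\quad m=\lfloor n/k^2\rfloor,\quad d=\lfloor m/k^4\rfloor,$$

$$\lambda=\frac{(t/2)\log d-\log(2n)}{t+1}=\tfrac12\log n-O(\sqrt{\log n}). \tag{2}$$

Note that $k=n^{o(1)}$ grows faster than every power of $\log n$. All lemmas, propositions and theorems are proved in the Supplementary Material.

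### 2.1 Gene ordering and parameter inference

With positive contributions, sorting the single-gene effects places children before their parents. With signed contributions this fails, but such an order can still be found at negligible cost.

**LEMMA 1.** *In every signed LEM, $O(n^{7/4})$ experiments and polynomial time suffice to find an order $v_1,\dots,v_n$ in which children precede their parents.*

The sets $V_i=\{v_1,\dots,v_i\}$ are closed. Hence $n$ further experiments give all contributions:

$$\beta_{v_i}=F(V_i)-F(V_{i-1}). \tag{3}$$

### 2.2 Learning the pathway structure

We insert the genes in this order. When $v=v_i$ is inserted, the graph on $V_{i-1}$ is known, and we must find the children of $v$.

Let $A\subseteq V_{i-1}$ be an antichain, and put $I=D(A)\setminus A$. No gene of $I$ has a child in $A$, since transitivity would then give a cycle or an edge within $A$. Thus $I\cup T$ is closed for every $T\subseteq A$, and Equation (1) gives

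**FACT 1.** *For $u\in A$, let $x_u=0$ if $u$ is a child of $v$, and $x_u=1$ otherwise. For every $T\subseteq A$,*

$$F(\{v\}\cup I\cup T)-F(\{v\}\cup I)=\sum_{u\in T}\beta_ux_u=:W(T,x). \tag{4}$$

We call $W(T,x)$ a *weighing* of $x$. After one baseline experiment, each weighing costs one experiment. Taking $A=\{u\}$ tests a single edge with two experiments. The next lemma reduces the main work to large antichains.

**LEMMA 2.** *From the graph on $V_{i-1}$ one can compute in polynomial time disjoint antichains of size $m$, called blocks, such that $O(nt/k)$ experiments find all children of $v_i$ outside the blocks.*

### 2.3 Integration of a network prior

A weighing can be made to yield about $\frac12\log n$ bits, whatever the contributions and whatever is already known about the block.

**LEMMA 3.** *Let $m$ non-zero real contributions and a distribution $\pi$ on $\{0,1\}^m$ be given. There is a deterministic strategy that finds every $x$ with $\pi(x)>0$ using at most $\lambda^{-1}\log(1/\pi(x))+O(m/k)$ weighings.*

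Applying this with the successive conditional distributions of a prior on graphs gives

**LEMMA 4.** *Let $P$ be a prior on the transitively closed acyclic graphs on $G$. There is a deterministic strategy that identifies every signed LEM with $P(\mathcal G)>0$ using at most*

$$\frac1\lambda\log\frac1{P(\mathcal G)}+O(n^2t/k)$$

*experiments. The implied constant does not depend on $P$ or on the model.*

### 2.4 Model identifiability

For the lower bound, let all contributions equal one. An experiment then has at most $n+1$ outcomes, and counting them gives only half of the correct constant. We show that outcomes can be predicted from earlier ones to within about $\sqrt{n\log n}$ on average, however the experiments are chosen. This gives the missing factor of two.

**LEMMA 5.** *Suppose that a possibly randomized strategy uses at most $q$ experiments and, for every acyclic LEM with all contributions equal to one, finds the graph with probability at least $1/2$. Then*

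$$q\ge\frac{n^2}{2\log n+2\log\log n+O(1)}.$$

**THEOREM 1.** *The least worst-case number of sequential experiments, with unrestricted targets and exact means, that identifies every acyclic LEM with non-zero real contributions is*

$$\left(1+O\!\left(\frac1{\sqrt{\log n}}\right)\right)\frac{n^2}{2\log n}. \tag{5}$$

*The upper bound is attained deterministically. The lower bound holds even for randomized strategies with success probability $1/2$ and known unit contributions.*

Both sequential choice and experiments with a growing number of targets are needed for a deterministic saving of this order.

**PROPOSITION 1.** *Consider acyclic LEMs with positive contributions.*

*(a) A design fixed in advance that identifies all of them contains every single and every double perturbation.*

*(b) A deterministic strategy that identifies all of them with at most $s\ge2$ targets per experiment needs at least $\binom n2/\binom s2$ experiments in the worst case.*

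## 3 Applicability to noisy data and limited computation

Theorem 1 does not depend on reading real numbers to unlimited precision. Under moderate noise the leading constant is unchanged, because only a vanishing fraction of the experiments has to be replicated.

**THEOREM 2.** *Fix $C\ge0$. Consider signed LEMs with $|\beta_g|\ge\beta_{\min}$ for all $g$ and $\sigma\le\beta_{\min}(\log n)^C$, where $\beta_{\min}>0$ is known. There is a randomized strategy whose number of noisy measurements, counting every replicate, is bounded by (5). With probability at least $1-1/n$, it finds $\mathcal G$ exactly and every $\beta_g$ to within $\beta_{\min}n^{-1/2+o(1)}$. The leading constant is optimal.*

The strategies above search through exponentially many candidates. Polynomial time is possible with a larger constant.

**PROPOSITION 2.** *With exact means, a deterministic strategy identifies every signed LEM from at most $(2+o(1))n^2/\log n$ experiments, using polynomially many arithmetic operations and comparisons.*

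## 4 Application to pathways with feedback

Genes on a common cycle are always perturbed together. As Szczurek and Beerenwinkel (2016) observed, only their total contribution can be recovered. For a graph with cycles, identification therefore means finding the graph and the total contribution of each strongly connected component.

**THEOREM 3.** *For LEMs with positive contributions and arbitrary transitively closed graphs, the least worst-case number of sequential experiments needed for identification from exact means is also given by (5).*

This covers the whole model class of the original identifiability theorem.

## 5 Conclusion

Choosing perturbations sequentially lowers the cost of identifying a LEM to $(\frac12+o(1))n^2/\log_2 n$ experiments, and no further. For acyclic pathways, unknown contributions, cancellation and moderate noise affect only lower-order terms.

The results are asymptotic, and we claim no saving for small pathways. The strategies may target most genes at once, and they rely on complete knock-outs and exact additivity. We have not treated unknown cycles together with signed contributions or with noise. It also remains open whether the optimal constant can be attained in polynomial time.

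---

# Supplementary Material

We use four published results.

- **Anti-concentration** (Erdős, 1945). Given $\ell$ real numbers of absolute value at least $c>0$, the sum of a uniformly random subset lies in any given half-open interval of length $c$ with probability at most $2^{-\ell}\binom{\ell}{\lfloor\ell/2\rfloor}\le\ell^{-1/2}$.
- **Enumeration** (Kleitman and Rothschild, 1975). There are $2^{n^2/4+O(n)}$ transitively closed acyclic graphs on $n$ labeled nodes.
- **Hoeffding's lemma** (Hoeffding, 1963). If $Z\in[0,1]$ is random and $\eta$ is real, then $\ln\mathbb E\exp(\eta Z)\le\eta\,\mathbb EZ+\eta^2/8$.
- **Coin weighing** (Lindström, 1965). There is a family of $(2+o(1))s/\log s$ subsets of an $s$-element set such that every subset is determined by the sizes of its intersections with them. Construction and decoding take polynomial time. Only Proposition 2 uses this result.

## S1 Proof of Lemma 1

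We maintain a closed set $R$, initially $G$, and repeatedly remove *roots*, meaning genes with no parent in $R$. The reverse order of removal is the required order.

Let $L_1$ be the set of roots of $R$, and let $L_2$ be the set of roots of $R\setminus L_1$. For $T\subseteq R$, put

$$H(T)=F(R)-F(R\setminus T).$$

This is the sum of $\beta_g$ over those $g\in T$ all of whose parents in $R$ lie in $T$. By acyclicity and transitivity, every gene of $R\setminus L_1$ has a parent in $L_1$, and every gene of $R\setminus(L_1\cup L_2)$ has a parent in $L_2$. Therefore:

1. If $T\cap L_1=\emptyset$, then $H(T)=0$.
2. If $T\cap(L_1\cup L_2)=\{v\}$ with $v\in L_1$, then $H(T)=\beta_v\ne0$.

In particular, $v$ is a root exactly when $H(\{v\})\ne0$.

We isolate roots with lines, in the manner of Kautz and Singleton (1964). Choose a prime $p\ge\sqrt n$ with $p=O(\sqrt n)$, and assign the genes to distinct points of the plane $\mathbb F_p^2$. Fix $r=\lceil n^{1/4}\rceil$ directions. In each round, evaluate $H(\ell\cap R)$ for all $rp$ lines $\ell$ in these directions.

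If some value is non-zero, that line contains a root by property 1. Test its at most $p$ genes individually and remove a root. Such a round costs $O(rp)$ experiments, and there are at most $n$ of them.

If all values vanish, then $|L_1\cup L_2|>r$. Indeed, the $r$ chosen lines through a root $v$ meet only in $v$, and by property 2 each contains another gene of $L_1\cup L_2$. In this case, test all genes individually and remove $L_1$, then do the same for $L_2$. Such a round costs $O(n)$ experiments, and there are at most $n/r$ of them.

The total is $O(nrp+n^2/r)=O(n^{7/4})$. ∎

## S2 Proof of Lemma 2

Remove chains of exactly $k$ genes from $V_{i-1}$ for as long as possible. They can be found by longest-path computations, and there are at most $n/k$ of them. By transitivity, the children of $v_i$ in a chain form its downstream end. Binary search with the single-edge test finds them in $O(\log k)=O(t)$ experiments per chain.

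Group the remaining genes by the length of the longest remaining chain that starts at them. This gives fewer than $k$ antichains. Cut as many blocks of size $m$ as possible from each. Fewer than $km\le n/k$ genes are left over, and we test them individually. ∎

## S3 Proof of Lemma 3

Put $N=n^{3kd}$.

**Step 1: one weighing splits many large candidate sets.** We claim that, given at most $n$ sets $\mathcal C\subseteq\{0,1\}^m$, each of size greater than $N$, there is one $T$ such that

$$|\{y\in\mathcal C:W(T,y)=w\}|\le2^{-\lambda}|\mathcal C|\quad\text{for each of these }\mathcal C\text{ and every }w. \tag{6}$$

The argument uses an elementary form of multidimensional anti-concentration (compare Halász, 1977).

Fix $\mathcal C$. Draw $y^0,\dots,y^t$ uniformly from $\mathcal C$ and draw a uniform subset $T$ of the coordinates, all independently. The *type* of coordinate $u$ is $(y^0_u,\dots,y^t_u)$. Call a type *frequent* if at least $d$ coordinates have it. There are $2k$ types, so fewer than $2kd$ coordinates have a type that is not frequent. To a type $\theta$ assign the vector

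$$z(\theta)=(\theta_1-\theta_0,\dots,\theta_t-\theta_0)\in\mathbb R^t.$$

Suppose first that the vectors of the frequent types do not span $\mathbb R^t$. Then all frequent types satisfy a common non-trivial relation $\sum_{j=1}^t c_j(\theta_j-\theta_0)=0$. Let $i$ be the largest index with $c_i\ne0$. Outside fewer than $2kd$ coordinates, $y^i_u$ is given by one Boolean function of $(y^0_u,\dots,y^{i-1}_u)$.

For fixed $i$ and $y^0,\dots,y^{i-1}$, there are at most $2^k$ such functions and at most $(m+1)^{2kd}\le n^{2kd}$ choices of the coordinates where $y^i$ disagrees with the function. This case therefore has probability at most

$$t\,2^kn^{2kd}/N=t\,2^kn^{-kd}\le d^{-t/2}.$$

Otherwise, fix $y^0,\dots,y^t$ and choose $t$ frequent types with linearly independent vectors. Let $B_\theta$ be the sum of $\beta_u$ over the coordinates in $T$ of type $\theta$. The equalities $W(T,y^0)=\dots=W(T,y^t)$ say that

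$$\sum_\theta B_\theta\,z(\theta)=0.$$

Condition on the part of $T$ outside the chosen types. By linear independence, the equation prescribes each of the $t$ remaining sums $B_\theta$. These are independent random subset sums, each of at least $d$ non-zero numbers. By anti-concentration, all take their prescribed values with probability at most $d^{-t/2}$.

Let $\alpha_{\mathcal C}(T,w)$ be the fraction of $y\in\mathcal C$ with $W(T,y)=w$. The two cases give

$$\mathbb E_T\sum_w\alpha_{\mathcal C}(T,w)^{t+1}\le2d^{-t/2}.$$

Sum this over the at most $n$ sets. For some $T$, every fraction is then at most $(2nd^{-t/2})^{1/(t+1)}=2^{-\lambda}$, which proves (6).

**Step 2: checking a short list.** For a candidate $y$, define

$$T_\pm(y)=\{u:\pm\beta_u(1-2y_u)>0\}. \tag{7}$$

These two sets partition the coordinates. If $x_u\ne y_u$, then $x_u-y_u=1-2y_u$. Hence, for $T$ contained in either set, all non-zero terms of

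$$W(T,x)-W(T,y)=\sum_{u\in T}\beta_u(x_u-y_u) \tag{8}$$

have the same sign. The sum vanishes exactly when $x$ and $y$ agree on $T$, so two weighings decide whether $x=y$.

Now take a list of at most $N$ candidates. A uniform $T$ gives two distinct candidates the same outcome with probability at most $1/2$. By a union bound, some $\lceil2\log N\rceil$ weighings separate all pairs in the list. At most one candidate agrees with their observed outcomes, and we verify it as above. Thus $O(\log N)$ weighings either find $x$ or show that it is not in the list.

**Step 3: the strategy.** Rank all vectors by decreasing $\pi$, breaking ties in a fixed way. Then $\operatorname{rank}(x)\le1/\pi(x)$. For $0\le j\le m$, let $\mathcal C_j$ consist of those among the first $2^j$ vectors that agree with all outcomes so far.

Perform weighings in batches of $\Delta=\lceil m/k\rceil$. Choose each weighing by Step 1, applied to those current sets $\mathcal C_j$ that are larger than $N$. After $r$ such weighings,

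$$|\mathcal C_j|\le\max\{N,2^{j-\lambda r}\}.$$

At the end of each batch, apply Step 2 to $\mathcal C_j$ with $j=\min\{m,\lfloor\lambda r\rfloor\}$. This set has at most $N$ elements. Stop if $x$ is found.

The check succeeds once $\lambda r\ge\lceil\log\operatorname{rank}(x)\rceil$. The batches therefore use at most $\lambda^{-1}(\log(1/\pi(x))+1)+\Delta$ weighings. There are at most $k$ batches, because $\lambda\ge1$ and $k\Delta\ge m$. The checks together cost

$$O(k\log N)=O(k^2d\log n)=O(m/k).\qquad∎$$

## S4 Proof of Lemma 4

Find the order and the contributions by Lemma 1 and Equation (3). Insert the genes in this order, using Lemma 2 outside the blocks. These steps cost $O(n^{7/4}+n^2t/k)=O(n^2t/k)$ experiments.

Number the blocks of all insertions consecutively as $1,\dots,J$. Then $J\le\sum_i(i-1)/m\le n^2/(2m)$. Let $\mathcal F_j$ be the set of graphs that agree with all edges and non-edges determined before block $j$, and put $\mathcal F_{J+1}=\{\mathcal G\}$.

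For block $j$, apply Fact 1 and Lemma 3. As $\pi_j$, use the distribution under $P(\cdot\mid\mathcal F_j)$ of the non-edge indicators from the inserted gene to the block. Let $x^j$ be the true vector. Every graph in $\mathcal F_{j+1}$ lies in $\mathcal F_j$ and has this vector, so

$$\pi_j(x^j)\ge P(\mathcal F_{j+1})/P(\mathcal F_j)>0.$$

Multiplying over $j$ gives

$$\sum_{j=1}^J\log\frac1{\pi_j(x^j)}\le\log\frac1{P(\mathcal G)}. \tag{9}$$

The baseline experiments and the additive terms of Lemma 3 total $O(Jm/k)=O(n^2/k)$. ∎

## S5 Proof of Lemma 5

Split $G$ into sets $U$ and $L$ of sizes $a=\lfloor n/2\rfloor$ and $b=\lceil n/2\rceil$. Give each $j\in L$ an arbitrary parent set $X_j\subseteq U$, and include no other edges. All $2^{ab}$ resulting graphs are acyclic and transitively closed. With unit contributions,

$$F(e)=|e\cap U|+\sum_{j\in L}\phi_{e,j}(X_j),$$

where $\phi_{e,j}(X)$ is $1$ if $j\in e$ or $X\cap e\ne\emptyset$, and $0$ otherwise.

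By averaging, we can fix the random choices of the strategy so that it succeeds on at least $2^{ab-1}$ of these graphs. Pad it with empty experiments to have exactly

$$Q=\max\{q,\lceil n^2/(8\log n)\rceil\}$$

experiments. It produces at least $2^{ab-1}$ different outcome sequences on these graphs. We bound their number from above.

**Predicting the outcomes.** For each $j\in L$, maintain a distribution $\rho_j$ on the subsets of $U$, initially uniform. When the $i$-th experiment $e$ is chosen, define the prediction and its error by

$$\mu_i=|e\cap U|+\sum_{j\in L}\mathbb E_{\rho_j}\phi_{e,j},\qquad r_i=F(e)-\mu_i.$$

Then put $\eta=4r_i/b$ and update

$$\rho_j(X)\leftarrow\frac{\rho_j(X)\exp(\eta\phi_{e,j}(X))}{\mathbb E_{\rho_j}\exp(\eta\phi_{e,j})}.$$

Both the $i$-th experiment and $\mu_i$ are functions of the first $i-1$ outcomes.

Consider $\Phi=\sum_j\ln\rho_j(X_j)$, evaluated at the true parent sets. It starts at $-ab\ln2$ and is never positive. By Hoeffding's lemma, the $i$-th update increases it by at least

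$$\eta r_i-b\eta^2/8=2r_i^2/b.$$

Hence, for every graph in the family,

$$\sum_{i=1}^Qr_i^2\le ab^2. \tag{10}$$

**Counting the sequences.** The outcomes are integers, so the $i$-th outcome equals $\lfloor\mu_i\rfloor+z_i$, where $z_i=\lceil r_i\rceil$. By induction on $i$, the vector $z\in\mathbb Z^Q$ determines the outcome sequence. Equation (10) and the Cauchy–Schwarz inequality give

$$\sum_i|z_i|\le Qs,\qquad s=1+b\sqrt{a/Q}=O(\sqrt{n\log n}).$$

The number of integer vectors satisfying this bound is at most

$$\sum_{z\in\mathbb Z^Q}\exp\Big(Q-\frac1s\sum_i|z_i|\Big)\le\exp(Q)(1+2s)^Q\le(9s)^Q.$$

Therefore

$$Q\ge\frac{ab-1}{\log(9s)}\ge\frac{n^2}{2\log n+2\log\log n+O(1)}.$$

For large $n$ this exceeds $\lceil n^2/(8\log n)\rceil$, so $Q=q$. ∎

## S6 Proofs of Theorem 1 and Proposition 1

**Theorem 1.** Apply Lemma 4 with the uniform prior. By the enumeration theorem, the cost is at most

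$$\frac{n^2/4+O(n)}{\lambda}+O(n^2t/k),$$

which has the form (5) by Equation (2). Lemma 5 gives the matching lower bound. ∎

**Proposition 1(a).** For each single or double perturbation, we give two models that no other experiment distinguishes.

For $\{i,j\}$, take a third gene $w$ with edges to $i$ and $j$. Make every other gene a parent of these three, with contribution one. The first model also has the edge $i\to j$, and $(\beta_i,\beta_j,\beta_w)=(1,1,2)$. The second lacks that edge and has contributions $(2,1,1)$. Any experiment not contained in $\{i,j\}$ perturbs all three genes, whose total is $4$ in both models. The experiments $\{i\}$ and $\{j\}$ give $2$ and $1$ in both. Only $\{i,j\}$ separates the models.

For $\{i\}$, take an edge $w\to i$ and make all other genes parents of both, with contribution one. Only $\{i\}$ separates $(\beta_i,\beta_w)=(1,2)$ from $(2,1)$.

**Proposition 1(b).** Run the strategy on the edgeless graph with $\beta_g=g$. Suppose that no experiment contains both $i$ and $j$, where $i>j$. Adding the edge $i\to j$ and replacing $\beta_i$ by $i-j$ then changes no outcome. So every pair must lie in some experiment, and each experiment contains at most $\binom s2$ pairs. ∎

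## S7 Proof of Theorem 2

A strategy with exact means can simulate noise, so Lemma 5 gives optimality. For the upper bound, rescale so that $\beta_{\min}=1$, and put

$$\kappa=(\log n)^C,\qquad\tau=10\kappa\sqrt{\log n},\qquad\lambda'=\log\frac{\sqrt d}{9\tau}=\tfrac12\log n-O(\sqrt{\log n}).$$

Implied constants may depend on $C$. The strategy aborts if it would exceed the budget (12) below, which is less than $n^2$.

**Replicated measurements.** A *precise reading* is an average of $O(\kappa^2\log n)$ fresh replicates. The constant is chosen so that its error exceeds $1/10$ with probability at most $n^{-5}$, conditionally on the past. With probability at least $1-n^{-3}$, all precise readings have error at most $1/10$. We then call them accurate.

Consider a sum or difference of at most four accurate readings, and declare it non-zero if its absolute value exceeds $1/2$. A true value of zero is never declared non-zero, while a true value of absolute value at least one always is. This is all that S1, S2 and the single-edge test require. We run these parts with precise readings.

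Once the order is found, estimate each $\beta_g$ from Equation (3), using $m$ fresh replicates of each term separately for each gene. Given a correct order, the errors $\hat\beta_g-\beta_g$ are independent centered Gaussians of variance at most $2\kappa^2/m$.

**Repairing a candidate.** Consider a block $A$, with $v$, $I$ and $x$ as in Fact 1, and a candidate $y$. Since

$$W(T,y)=F(I\cup\{u\in T:y_u=1\})-F(I),$$

the difference (8) is a combination of four means. If the estimates $\hat\beta_u$ have the correct signs, the sets (7) are known. On a subset $T$ of either set, (8) is zero if $x$ and $y$ agree on $T$, and has absolute value at least one otherwise.

Binary search therefore finds a wrong coordinate of $y$, or certifies that $y=x$, using $O(\log n)$ precise readings. A *repair* runs this search at most $d$ times, flipping each wrong coordinate it finds. With accurate readings and correct signs, it never certifies a wrong vector. It succeeds whenever $y$ differs from $x$ in fewer than $d$ coordinates.

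**Treating a block.** Rank the candidates by the distribution $\pi_j$ of S4, with $P$ uniform. Measure the baseline $\{v\}\cup I$ once. For independent uniform subsets $T_1,T_2,\ldots$ of $A$, measure $\{v\}\cup I\cup T_h$ once, and subtract the baseline measurement to obtain $Z_h$. A candidate $y$ *survives* if

$$\Big|Z_h-\sum_{u\in T_h}\hat\beta_uy_u\Big|\le\tau\quad\text{for all }h\text{ so far}.$$

After each batch of $\Delta=\lceil m/k\rceil$ measurements, attempt to repair the first-ranked survivor. Finish the block when a repair succeeds. Abort if there is no survivor or if $k$ batches have failed.

**Correctness.** Condition on the order found, and suppose that it is correct. Together with the true graph, it determines the blocks, rankings and true vectors of an error-free run. For each of these blocks, draw in advance the $k\Delta\le2m$ sets $T_h$ and the errors of the unreplicated measurements. These are independent of $\hat\beta$, and there are at most $n^2$ sets in all. Consider three events.

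*(i) All estimates satisfy $|\hat\beta_g-\beta_g|\le\tau/\sqrt m$.* By the Gaussian tail bound, this fails with probability $O(n^{-3})$. As $\tau/\sqrt m=n^{-1/2+o(1)}$, it gives the stated accuracy, the correct signs and $|\hat\beta_g|\ge1/2$.

*(ii) In every block, the true vector survives all measurements.* Given $T_h$, the quantity $Z_h-\sum_{u\in T_h}\hat\beta_ux_u$ is a centered Gaussian of variance at most $2\kappa^2+m\cdot2\kappa^2/m=4\kappa^2$. Its absolute value exceeds $\tau$ with probability at most $2n^{-12}$. So (ii) fails with probability $O(n^{-10})$.

For a block with true vector $x$, put

$$r=\left\lceil\frac{\log\operatorname{rank}(x)+5\log n}{\lambda'}\right\rceil\le m.$$

*(iii) In every block, no $y$ that is ranked before $x$ and differs from it in at least $d$ coordinates satisfies*

$$\Big|\sum_{u\in T_h}\hat\beta_u(x_u-y_u)\Big|\le2\tau\quad\text{for all }h\le r. \tag{11}$$

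To bound the failure probability, condition on estimates satisfying (i). For such a $y$, the sum in (11) is a random subset sum of at least $d$ numbers of absolute value at least $1/2$. The interval $[-2\tau,2\tau]$ is covered by at most $9\tau$ half-open intervals of length $1/2$. By anti-concentration and independence of the $T_h$, (11) has probability at most $(9\tau/\sqrt d)^r=2^{-\lambda'r}$. A union bound over the fewer than $\operatorname{rank}(x)$ candidates gives $n^{-5}$ per block, and at most $n^{-3}$ overall.

Suppose that (i)–(iii) hold and that all precise readings are accurate. Inductively, each block is reached with the correct graph so far. Both $x$ and any other survivor of the first $r$ measurements are within $\tau$ of each $Z_h$, so that survivor satisfies (11). Once $r$ measurements have been made, the first-ranked survivor therefore differs from $x$ in fewer than $d$ coordinates, and the next repair succeeds. The total failure probability is $O(n^{-3})\le1/n$.

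**Cost.** Ordering and the tests outside blocks cost $O((n^{7/4}+n^2t/k)\kappa^2\log n)$ measurements. Estimating the contributions costs at most $2nm$. A block costs at most

$$\frac{\log\operatorname{rank}(x)}{\lambda'}+\Delta+O(1)+O(kd\kappa^2\log^2n)=\frac{\log\operatorname{rank}(x)}{\lambda'}+O(m/k).$$

By $\operatorname{rank}(x)\le1/\pi_j(x)$, Equation (9) and the enumeration theorem, the total is at most

$$\frac{n^2/4+O(n)}{\lambda'}+O(n^2/\sqrt k), \tag{12}$$

which has the form (5). ∎

## S8 Proof of Proposition 2

We follow S4, replacing Lemma 3 by the following procedure for a block. Put $s=\lfloor\sqrt m/k\rfloor$, so that $\log s=(\frac12+o(1))\log n$.

Divide the unresolved genes of the block into *scales*. A scale starts at the smallest unassigned value $c_0=|\beta_u|$ and contains all genes with absolute contribution in $[c_0,2c_0)$. Divide each scale into $2s$ *cells*, by sign and by half-open intervals of length $c_0/s$. Apply the first applicable rule below, recompute the scales, and repeat.

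1. **There are at least $k$ scales.** Take a gene of smallest absolute contribution from each of $k$ scales. Each of these absolute values exceeds the sum of the smaller ones. Weigh the $k$ genes together and add the absolute values of their negative contributions. The result is $\sum|\beta_u|x'_u$, where $x'_u=x_u$ if $\beta_u>0$ and $x'_u=1-x_u$ otherwise. Greedy decoding recovers all $k$ bits.

2. **Some cell has at least $s$ genes.** Take $s$ of them. They have a common sign, and their absolute contributions lie in $[c,c+c/s)$, where $c$ is the left endpoint of the cell. A sum of $\ell\le s$ of them has absolute value in $[\ell c,(\ell+1)c)$. A weighing thus reveals how many of the weighed genes have $x_u=1$. Lindström's family resolves the $s$ genes with $(4+o(1))s/\log n$ weighings.

3. **Otherwise,** fewer than $2ks^2\le2m/k$ genes remain. Weigh them individually.

Rules 1 and 3 use $O(m/k)$ weighings in total. A block therefore costs at most $(4+o(1))m/\log n$ experiments, and there are at most $n^2/(2m)$ blocks. All steps, including those of Lemmas 1 and 2, take polynomially many operations. ∎

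## S9 Proof of Theorem 3

Measure all single perturbations and sort the genes by non-decreasing $F(\{g\})$. If $u$ precedes $v$ and is a parent of $v$, then $D(\{v\})\subseteq D(\{u\})$ and $F(\{u\})\le F(\{v\})$. Positivity forces the two sets to be equal, so $u$ and $v$ lie in the same strongly connected component.

Let $T$ be a set of genes preceding $v$. By positivity, $F(T\cup\{v\})=F(T)$ holds exactly when $v\in D(T)$. By the previous paragraph, this happens exactly when $T$ meets the component of $v$. Binary search thus finds an earlier gene of that component, or shows that there is none, in $O(\log n)$ experiments. All components are found with $O(n\log n)$ experiments.

Targeting representatives of the components gives an acyclic LEM on at most $n$ nodes, whose contributions are the positive component totals. Pad it to $n$ nodes with simulated isolated genes of contribution one, and apply Theorem 1. The additional $O(n\log n)$ experiments are absorbed in (5). The lower bound follows from Lemma 5, whose models all have positive contributions. ∎
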